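\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{condition}{Condition}
\newtheorem{remark}{Remark}
\newtheorem{exmp}{Example}

\newcommand{\Xt}[1]{X^{(#1)}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\F}{\mathcal{F}_n}
\newcommand{\one}{\mathbf{1}}
\newcommand{\thk}{\hat\theta_n^{(-k)}}

\title{Validating orthogonalization tests via stationarity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A hypothesis selected on one noisy copy of the data can be tested by orthogonalizing a second noisy copy against the first. This proposal, due to Dharamshi, Zou and Witten, rests on the theorem that a debiased moment is asymptotically Gaussian conditional on the copy used for selection. In this work, we give a short proof of that theorem. An exact identity compares the statistic with a conditionally centred average through the increments of a single function of the parameter. The debiasing matrix is precisely the one that makes this function stationary, on average, at the truth. One Taylor expansion and the classical Lindeberg--Feller theorem then finish the proof. The argument needs no intermediate influence functions, no empirical process terms, and no independence between an estimator and its held-out fold. We also state the regularity conditions that are implicit in the original theorem, and show by example that it fails without them.
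\end{abstract}

\section{Introduction}
\label{sec:intro}

The effect of an estimated nuisance parameter on a test statistic is an old concern in statistics. A classical remedy, which goes back to \citet{neyman1959}, is to arrange for the statistic to have mean derivative zero in that parameter; see \citet{randles1982} and \citet{pierce1982} for general results on substituting estimators, and \citet{wooldridge1990} for conditional moment tests. In this paper, we use this idea to simplify the proof of the main theorem of \citet{dzw2026}, henceforth DZW.

Formally, let $X_1,\dots,X_n$ be independent $p$-dimensional observations whose distributions depend on an unknown $\theta^*$. DZW draw independent symmetric noise $W_i$, and form $\Xt{1}_i=X_i+W_i$ and $\Xt{2}_i=X_i-W_i$. They select a null hypothesis using $\Xt{1}$, estimate $\theta^*$ under it, and compute a debiased moment $D_n$ that measures whether $\Xt{2}$ has been orthogonalized against $\Xt{1}$. Their Theorem 3 states that $D_n$, once standardized, is asymptotically Gaussian \emph{conditional on $\Xt{1}$}. Their selective Type I error guarantees are consequences of this result.

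The theorem is notable for its scope. Data thinning \citep{neufeld2024} produces independent pieces for selection and inference, but only within certain families. Data fission \citep{leiner2025} permits dependent pieces, but inference must then use their conditional distribution. Orthogonalization works with conditional means alone. It builds on \citet{jin2024}, who obtain conditionally valid inference by centring an influence function at its conditional mean.

The only proof of the theorem that we know of is the original one, which passes through five intermediate results (Lemma 1, Proposition 4, Corollary 2, Proposition 6 and Lemma 2 of DZW). It linearizes the numerator and denominator of a conditional mean, then their ratio, then the uncorrected statistic, and finally the correction. Two empirical process terms are discarded by appeal to cross-fitting \citep{chernozhukov2022}, and the proof ends with conditional versions of the central limit theorem and Slutsky's theorem \citep{bulinski2017,niu2024}.

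It turns out that the pieces need not be linearized separately. Our observation is that they combine into one function of $\theta$, which depends on the data only through $\Xt{1}$, and that \emph{the debiasing matrix is the solution of the equation that sets the mean derivative of this function to zero}. An estimation error of order $n^{-1/2}$ then moves the function by a negligible amount, regardless of how that error depends on the data. This is useful after selection, since an estimator computed under a selected null may depend on every fold. The statistic, its linear approximation and the limit theorem are due to DZW; our contribution is the route between them.

We proceed as follows. Section \ref{sec:identity} defines $D_n$ and gives the identity behind our argument. Section \ref{sec:main} states the theorem and compares its conditions with those of DZW. Section \ref{sec:ext} describes two extensions, and Section \ref{sec:discussion} closes with a discussion. Proofs appear in the supplementary materials; Supplements \ref{app:identity}--\ref{app:theorem} contain the entire proof of the theorem.

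\section{Recasting $D_n$ as a conditionally centred average}
\label{sec:identity}

\subsection{Specifying the statistic}

Let $X_i$ have density or mass function $f_X(\cdot;\eta_i(\theta^*))$, where the maps $\eta_i$ are known and $\theta^*\in\Theta\subset\mathbb{R}^d$. (Supplement \ref{app:infinite} treats infinite-dimensional $\theta^*$.) The $W_i$ are drawn independently of each other and of the data, from a density or mass function $f_R$ that is symmetric about zero. The data may form a triangular array, and we omit the row index. We write $\F=\sigma(\Xt{1}_1,\dots,\Xt{1}_n)$, use $\|\cdot\|$ for the Euclidean or Frobenius norm, and use a dot for the Jacobian with respect to $\theta$ at $\theta^*$.

Fix $K\ge2$. Let $M_1,\dots,M_K$ be a uniformly random partition of $\{1,\dots,n\}$, independent of the data and noise, with given sizes $n_k$ satisfying $n_k/n\to1/K$. After selecting $H_0:\theta^*\in\Theta_0(\Xt{1})$, we compute under this null an estimator $\thk$ for use on the $k$th fold. Let $\varphi(x;\theta)$ be its influence function, and let $g$ be a scalar test function. We abbreviate
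$$
t_k=\thk-\theta^*,\qquad \varphi_i=\varphi(X_i;\theta^*),\qquad g_i=g(\Xt{1}_i).
$$
Both $g$ and $\varphi$ may be selected using $\Xt{1}$, in which case they are held fixed in the expectations in \eqref{eq:mb} and \eqref{eq:AB}. Define
\begin{equation}
\label{eq:mb}
m_i(\theta)=\E_\theta[X_i\mid\Xt{1}_i],\qquad b_i(\theta)=\E_\theta[\varphi(X_i;\theta)\mid\Xt{1}_i].
\end{equation}
By Bayes' rule, these are integrals against the density proportional to $f_X(x;\eta_i(\theta))f_R(x-\Xt{1}_i)$, which is the ratio form used by DZW. Next, define
\begin{equation}
\label{eq:AB}
A=\frac1n\sum_{i=1}^n\E[g_i\dot m_i],\qquad B=\frac1n\sum_{i=1}^n\E[\dot b_i],\qquad L=A(I+B)^{-1},
\end{equation}
where, as in DZW, $I+B$ is assumed invertible. Their formula for $A(g)$ is our $A$ with the quotient rule written out. Since $\Xt{1}_i+\Xt{2}_i=2X_i$, their statistic is
\begin{equation}
\label{eq:Dn}
D_n=\frac2n\sum_{k=1}^K\sum_{i\in M_k}\left[\{X_i-m_i(\thk)\}g_i+Lb_i(\thk)\right],
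\end{equation}
and their $\varphi_D(\Xt{1}_i,\Xt{2}_i)$ is
\begin{equation}
\label{eq:psi}
\psi_i=2\{X_i-m_i(\theta^*)\}g_i-2L\{\varphi_i-b_i(\theta^*)\}.
\end{equation}

The pairs $(X_i,\Xt{1}_i)$ are independent. Given $\F$, the $X_i$ are therefore independent, each with its conditional distribution given $\Xt{1}_i$, and every selected quantity is a constant. Thus \emph{the $\psi_i$ are independent and mean-zero given $\F$}. Our task is to compare $D_n$ with their average.

\subsection{An exact identity}

Consider the function
\begin{equation}
\label{eq:r}
r_i(\theta)=g_im_i(\theta)-L\{\theta+b_i(\theta)\}.
\end{equation}

\begin{proposition}
\label{prop:identity}
For any matrix $L$ in \eqref{eq:Dn}--\eqref{eq:r},
\begin{equation}
\label{eq:identity}
D_n=\frac1n\sum_{i=1}^n\psi_i
-2L\left\{\sum_{k=1}^K\frac{n_k}{n}t_k-\frac1n\sum_{i=1}^n\varphi_i\right\}
-\frac2n\sum_{k=1}^K\sum_{i\in M_k}\{r_i(\theta^*+t_k)-r_i(\theta^*)\}.
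\end{equation}
\end{proposition}

The second term of \eqref{eq:identity} is the error in the linear approximation of the estimators, and is small by assumption. The third consists of increments of the $r_i$, whose mean Jacobian is
$$
A-L(I+B).
$$
This vanishes exactly when $L$ is chosen as in \eqref{eq:AB}. In particular, the factor $(I+B)^{-1}$, which DZW motivate by an infinite sequence of bias corrections, arises from solving one linear equation.

\begin{exmp}
\label{ex:gauss}
Let $X_i\sim N(\theta^*,1)$ and $W_i\sim N(0,1)$, and let $\thk$ be the sample mean outside $M_k$. Then $\varphi(x;\theta)=x-\theta$, $m_i(\theta)=(\Xt{1}_i+\theta)/2$ and $b_i(\theta)=(\Xt{1}_i-\theta)/2$. Hence $B=-1/2$, $L$ is the integral of $g$ against the distribution of $\Xt{1}_i$, and
$$
\psi_i=(g_i-L)(\Xt{2}_i-\theta^*),\qquad r_i(\theta)=(g_i-L)(\Xt{1}_i+\theta)/2.
$$
Here stationarity amounts to centring the test function.
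\end{exmp}

\section{Establishing the conditional Gaussianity of $D_n$}
\label{sec:main}

\subsection{Linearizing $D_n$}

The selected null enters the argument only through our first condition, which is the asymptotic linearity assumed by DZW.

\begin{condition}
\label{c:linear}
For each $k$, $t_k=O_P(n^{-1/2})$ and $t_k=(n-n_k)^{-1}\sum_{i\notin M_k}\varphi_i+o_P(n^{-1/2})$.
\end{condition}

The second condition allows Taylor expansions to be averaged. Stack $g_im_i(\theta)$ and $b_i(\theta)$ into a vector $u_i(\theta)$, and let
$$
\omega_i(\delta)=\sup_{0<\|\theta-\theta^*\|\le\delta}\frac{\|u_i(\theta)-u_i(\theta^*)-\dot u_i(\theta-\theta^*)\|}{\|\theta-\theta^*\|},
$$
which we take to be measurable.

\begin{condition}
\label{c:smooth}
The $\|\dot u_i\|$ are uniformly integrable over $i$ and $n$, and $n^{-1}\sum_{i=1}^n\omega_i(c/\sqrt n)=o_P(1)$ for every $c>0$.
\end{condition}

\begin{remark}
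\label{rem:iid}
By the \emph{i.i.d.\ case}, we mean that the $X_i$ share one distribution, that $g$ and $\varphi$ are non-random, and that the model, noise and these functions do not change with $n$. In this case, Condition \ref{c:smooth} follows from the usual condition for differentiating under an integral: $u_1$ is differentiable at $\theta^*$, and $\|u_1(\theta)-u_1(\theta^*)\|\le H\|\theta-\theta^*\|$ on a fixed neighbourhood of $\theta^*$ for an integrable $H$. Indeed, $\E[\omega_1(\delta)]\to0$ as $\delta\to0$ by dominated convergence.
\end{remark}

The third condition is empty unless $g$ or $\varphi$ is selected.

\begin{condition}
\label{c:select}
Either $g$ and $\varphi$ are non-random, or
\begin{equation}
\label{eq:lln}
\frac1n\sum_{i=1}^ng_i\dot m_i=A+o_P(1)\quad\text{and}\quad\frac1n\sum_{i=1}^n\dot b_i=B+o_P(1).
\end{equation}
\end{condition}

\begin{lemma}
\label{lem:linear}
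If Conditions \ref{c:linear}--\ref{c:select} hold and $L=O_P(1)$, then $D_n=n^{-1}\sum_{i=1}^n\psi_i+o_P(n^{-1/2})$.
\end{lemma}

\begin{remark}
\label{rem:sample}
The law of large numbers gives \eqref{eq:lln} when $(g,\varphi)$ is selected from a fixed finite list whose members satisfy Condition \ref{c:smooth}. Moreover, our proofs apply to any $\F$-measurable $A$ and $B$ that satisfy \eqref{eq:lln}. If these are \emph{defined} as the sample averages in \eqref{eq:lln}, then Condition \ref{c:select} holds for every selection rule.
\end{remark}

\subsection{The main theorem}

We can now state Theorem 3 of DZW, with its regularity conditions made explicit.

\begin{theorem}[Conditional asymptotic Gaussianity of $D_n$]
\label{thm:main}
In the setting of Lemma \ref{lem:linear}, suppose that
$$
\Omega_n=\frac1n\sum_{i=1}^n\Var[\psi_i\mid\F]
$$
is finite, is invertible with probability tending to one, and satisfies $\Omega_n^{-1}=O_P(1)$. Suppose also that for every $\epsilon>0$,
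\begin{equation}
\label{eq:lindeberg}
\ell_n(\epsilon)=\frac1n\sum_{i=1}^n\E\left[\|\Omega_n^{-1/2}\psi_i\|^2\one\{\|\Omega_n^{-1/2}\psi_i\|>\epsilon\sqrt n\}\,\Big|\,\F\right]\overset{p}{\to}0.
\end{equation}
Then, for every $x\in\mathbb{R}^p$,
$$
P\left(\sqrt n\,\Omega_n^{-1/2}D_n\le x\,\Big|\,\F\right)\overset{p}{\to}\Phi_p(x),
$$
where $\Phi_p$ is the distribution function of $N_p(0,I_p)$.
\end{theorem}

Selective Type I error control (Corollaries 3 and 4 and Theorem 4 of DZW) follows.

\begin{corollary}[Validity of the selective test]
\label{cor:test}
In the setting of Theorem \ref{thm:main}, let $\hat\Omega_n=\Omega_n+o_P(1)$ be symmetric, and let $q_{p,1-\alpha}$ be the $(1-\alpha)$-quantile of $\chi^2_p$. For every $\alpha\in(0,1)$,
$$
P\left(nD_n^\top\hat\Omega_n^{-1}D_n\ge q_{p,1-\alpha}\,\Big|\,\F\right)\overset{p}{\to}\alpha.
$$
\end{corollary}

\subsection{Comparison with the original statement}

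The statistic, standardization and conclusion of Theorem \ref{thm:main} are those of DZW. In their theory, $g$ is an input and $L$ is treated as a constant, so Condition \ref{c:select} and the bound on $L$ add no restriction there. Once $g$ can be selected, Condition \ref{c:select} cannot be omitted (Example \ref{ex:select}). Our hypotheses differ from the printed ones in three further respects.

\begin{enumerate}
\item \emph{Lindeberg's condition.} DZW print \eqref{eq:lindeberg} without the factors $1/n$ and $\sqrt n$. Their version implies ours. It is evidently a misprint, since its left-hand side is at least $n(p-\epsilon^2)$.

\item \emph{Smoothness.} DZW assume pointwise differentiability, and then integrate pointwise remainders in the proofs of their Lemmas 1 and 2. This step needs a hypothesis: Example \ref{ex:smooth} shows that the conclusion can fail under pointwise differentiability alone. Condition \ref{c:smooth} supplies one. Alternatively, one may assume just the integrated expansion and the mean-square continuity on which their proof draws. Proposition \ref{prop:mean} shows that our argument covers that reading too.

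\item \emph{Non-degeneracy.} DZW ask that $\varphi_D$ not vanish identically, and multiply an $o_P(n^{-1/2})$ remainder by $\sqrt n\,\Omega_n^{-1/2}$. The bound $\Omega_n^{-1}=O_P(1)$ is what justifies this. In the i.i.d.\ case, it holds whenever $\Omega_n$ is invertible with positive probability (Supplement \ref{app:nondeg}). For arrays, it cannot be omitted (Example \ref{ex:degenerate}).
\end{enumerate}

\section{Extension to other settings}
\label{sec:ext}

\subsection{Settings in which only the means are smooth}

Theorem \ref{thm:main} does not use independence between $\thk$ and the $k$th fold. When this independence is available, the standard cross-fitting variance bound \citep{chernozhukov2022} lets us impose smoothness on the means of the $u_i$ alone.

\begin{proposition}
\label{prop:mean}
Suppose that $g$ and $\varphi$ are non-random, and that $\thk$ depends only on the partition and the observations outside $M_k$. Then Lemma \ref{lem:linear}, Theorem \ref{thm:main} and Corollary \ref{cor:test} remain true when Condition \ref{c:smooth} is replaced by the following: the non-random functions $\theta\mapsto\E[u_i(\theta)-u_i(\theta^*)]$ satisfy Condition \ref{c:smooth}, their average Jacobian has blocks $A$ and $B$, and for every $c>0$,
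\begin{equation}
\label{eq:L2}
\sup_{\|t\|\le c/\sqrt n}\ \frac1n\sum_{i=1}^n\E\|u_i(\theta^*+t)-u_i(\theta^*)\|^2\to0.
\end{equation}
\end{proposition}

\subsection{Pre-specified hypotheses}

The proof of Lemma \ref{lem:linear} does not use the definition of $b_i$. If we set $b_i\equiv0$, then $B=0$ and $L=A$. Now $D_n$ is the statistic $C_n$ that DZW use for a pre-specified null, and $\psi_i$ is its influence function $\varphi_C$. Applied to each coordinate of a vector-valued $g$, Lemma \ref{lem:linear} therefore gives the linearization behind their Theorem 2 for plug-in estimators.

For other estimators of the conditional mean, suppose that the observations are identically distributed, with $\Xt{1}_i\sim Q$. We may take the parameter to be the function $s\mapsto g(s)\E[X_i\mid\Xt{1}_i=s]$ itself, with $L\theta=\int\theta\,dQ$. Then $r_i(\theta)=\theta(\Xt{1}_i)-\int\theta\,dQ$ has mean zero. The proof of Proposition \ref{prop:mean} now needs only that the out-of-fold estimate be consistent in $L^2(Q)$ and that its integral be asymptotically linear. In this form the argument is that of DZW, and we claim no simplification.

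\section{Discussion}
\label{sec:discussion}

We have shown that the conditional Gaussianity of $D_n$ follows from two facts: the $\psi_i$ are independent and centred given $\Xt{1}$, and the equation $L(I+B)=A$ makes the remainder stationary at $\theta^*$. The form of the conditional mean as a ratio matters for computation, but has no role in the limit theory.

Our argument also isolates the places where selection matters. Dependence between the estimators and the held-out folds is harmless under Condition \ref{c:smooth}. A highly adaptive choice of $g$ can invalidate the population matrices in \eqref{eq:AB}, and their sample analogues avoid this problem (Remark \ref{rem:sample}). Asymptotic linearity under the selected null remains an assumption here, as it is in DZW. It would be useful to verify it for particular clustering and changepoint algorithms.

\begin{thebibliography}{99}

\bibitem[Bulinski(2017)]{bulinski2017}
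Bulinski, A.~V. (2017). Conditional central limit theorem. \emph{Theory of Probability and Its Applications}, 61, 613--631.

\bibitem[Chernozhukov et~al.(2022)]{chernozhukov2022}
Chernozhukov, V., Escanciano, J.~C., Ichimura, H., Newey, W.~K., and Robins, J.~M. (2022). Locally robust semiparametric estimation. \emph{Econometrica}, 90, 1501--1535.

\bibitem[Dharamshi et~al.(2026)]{dzw2026}
Dharamshi, A., Zou, R., and Witten, D. (2026). Testing hypotheses via orthogonalization. arXiv:2606.29732.

\bibitem[Eagleson(1975)]{eagleson1975}
Eagleson, G.~K. (1975). Martingale convergence to mixtures of infinitely divisible laws. \emph{Annals of Probability}, 3, 557--562.

\bibitem[Jin and Rothenh\"ausler(2024)]{jin2024}
Jin, Y. and Rothenh\"ausler, D. (2024). Tailored inference for finite populations: conditional validity and transfer across distributions. \emph{Biometrika}, 111, 215--233.

\bibitem[Leiner et~al.(2025)]{leiner2025}
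Leiner, J., Duan, B., Wasserman, L., and Ramdas, A. (2025). Data fission: splitting a single data point. \emph{Journal of the American Statistical Association}, 120, 135--146.

\bibitem[Neufeld et~al.(2024)]{neufeld2024}
Neufeld, A., Dharamshi, A., Gao, L.~L., and Witten, D. (2024). Data thinning for convolution-closed distributions. \emph{Journal of Machine Learning Research}, 25(57), 1--35.

\bibitem[Neyman(1959)]{neyman1959}
Neyman, J. (1959). Optimal asymptotic tests of composite statistical hypotheses. In U.~Grenander, editor, \emph{Probability and Statistics: The Harald Cram\'er Volume}, 213--234. Wiley.

\bibitem[Niu et~al.(2024)]{niu2024}
Niu, Z., Chakraborty, A., Dukes, O., and Katsevich, E. (2024). Reconciling model-X and doubly robust approaches to conditional independence testing. \emph{Annals of Statistics}, 52, 895--921.

\bibitem[Pierce(1982)]{pierce1982}
Pierce, D.~A. (1982). The asymptotic effect of substituting estimators for parameters in certain types of statistics. \emph{Annals of Statistics}, 10, 475--478.

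\bibitem[Randles(1982)]{randles1982}
Randles, R.~H. (1982). On the asymptotic normality of statistics with estimated parameters. \emph{Annals of Statistics}, 10, 462--474.

\bibitem[van~der Vaart(1998)]{vdv1998}
van~der Vaart, A.~W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

\bibitem[Wooldridge(1990)]{wooldridge1990}
Wooldridge, J.~M. (1990). A unified approach to robust, regression-based specification tests. \emph{Econometric Theory}, 6, 17--43.

\end{thebibliography}

\newpage
\appendix
\setcounter{exmp}{0}
\renewcommand{\theexmp}{S\arabic{exmp}}
\section*{Supplementary Materials}

\section{Proofs of technical results}

\subsection{Proof of Proposition \ref{prop:identity}}
\label{app:identity}

\begin{proof}
For $i\in M_k$, the definitions \eqref{eq:psi} and \eqref{eq:r} give
$$
\{X_i-m_i(\thk)\}g_i+Lb_i(\thk)=\tfrac12\psi_i-L(t_k-\varphi_i)-\{r_i(\thk)-r_i(\theta^*)\}.
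$$
Multiply by $2/n$ and sum over $i$ and $k$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:linear}}
\label{app:lemma}

\begin{proof}
We show that the second and third terms of \eqref{eq:identity} are $o_P(n^{-1/2})$.

\emph{Step 1: the second term.} As DZW also use, each index lies outside exactly $K-1$ folds. Condition \ref{c:linear} therefore gives
$$
\frac1n\sum_{i=1}^n\varphi_i=\sum_{k=1}^K\frac{n-n_k}{n(K-1)}\,t_k+o_P(n^{-1/2}).
$$
These weights and the weights $n_k/n$ all tend to $1/K$. Since $t_k=O_P(n^{-1/2})$ and $L=O_P(1)$, the second term is $o_P(n^{-1/2})$.

\emph{Step 2: the third term.} Let $\Lambda_k=n^{-1}\sum_{i\in M_k}\dot r_i$. On the event $\|t_k\|\le c/\sqrt n$,
$$
\left\|\frac1n\sum_{i\in M_k}\{r_i(\theta^*+t_k)-r_i(\theta^*)\}-\Lambda_kt_k\right\|
\le(1+\|L\|)\,\frac{c}{\sqrt n}\cdot\frac1n\sum_{i=1}^n\omega_i(c/\sqrt n)=o_P(n^{-1/2}).
$$
For large $c$ and $n$, this event has probability arbitrarily close to one. It thus suffices to show that $\Lambda_k=o_P(1)$.

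\emph{Step 3: stationarity.} We have $\dot r_i=g_i\dot m_i-L(I+\dot b_i)$. In the i.i.d.\ case this has mean $A-L(I+B)=0$, and the law of large numbers completes the proof.

In general, \eqref{eq:lln} holds either by assumption or by the weak law for independent, uniformly integrable arrays. Hence $n^{-1}\sum_i\dot r_i=o_P(1)$. Also, for every $a>0$,
$$
\Big(n^{-2}\sum_i\|\dot u_i\|^2\Big)^{1/2}\le\frac{a}{\sqrt n}+\frac1n\sum_i\|\dot u_i\|\one\{\|\dot u_i\|>a\},
$$
so uniform integrability and $L=O_P(1)$ give $n^{-2}\sum_i\|\dot r_i\|^2=o_P(1)$. Given $\F$, the $\dot r_i$ are constants and $M_k$ is a simple random sample. It contains a given index with probability $\pi_1$, and a given pair of indices with probability $\pi_2\le\pi_1$. Expanding the square,
$$
\E\left[\|\Lambda_k\|^2\mid\F\right]=\pi_2\Big\|\frac1n\sum_{i=1}^n\dot r_i\Big\|^2+\frac{\pi_1-\pi_2}{n^2}\sum_{i=1}^n\|\dot r_i\|^2=o_P(1).
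$$
Markov's inequality and bounded convergence now yield $\Lambda_k=o_P(1)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
\label{app:theorem}

We use the classical Lindeberg--Feller theorem \citep[Proposition 2.27]{vdv1998}: if each row $Z_1,\dots,Z_n$ of an array consists of independent mean-zero vectors whose covariances sum to $I_p$, and if $\sum_i\E[\|Z_i\|^2\one\{\|Z_i\|>\epsilon\}]\to0$ for every $\epsilon>0$, then $\sum_iZ_i$ converges in distribution to $N_p(0,I_p)$. Applying a classical limit theorem under regular conditional distributions is a standard device; see, for instance, \citet{eagleson1975}.

\begin{proof}
Let $Z_i=(n\Omega_n)^{-1/2}\psi_i$. By Lemma \ref{lem:linear} and $\Omega_n^{-1}=O_P(1)$,
$$
\sqrt n\,\Omega_n^{-1/2}D_n=\sum_{i=1}^nZ_i+R_n,\qquad R_n=o_P(1).
$$
Given $\F$, the $Z_i$ are independent and mean-zero, their covariances sum to $I_p$, and their Lindeberg sum is $\ell_n(\epsilon)\le p$. Place all rows on one probability space, and define
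$$
\rho_n=\E[\min(1,\|R_n\|)\mid\F]+\sum_{j=1}^\infty2^{-j}\ell_n(1/j),
$$
with $\rho_n=1$ when $\Omega_n$ is singular. By bounded convergence, $\E[\rho_n]\to0$. Every subsequence therefore has a further subsequence along which $\rho_n\to0$ almost surely.

Fix an outcome at which this convergence holds. Under the corresponding conditional distributions given $\F$, the $Z_i$ satisfy Lindeberg's condition and $R_n\to0$ in probability. By the Lindeberg--Feller and Slutsky theorems, the conditional distribution of $\sum_iZ_i+R_n$ converges weakly to $N_p(0,I_p)$ along the further subsequence. Thus every subsequence of $P(\sqrt n\,\Omega_n^{-1/2}D_n\le x\mid\F)$ has a further subsequence that converges almost surely to $\Phi_p(x)$, which is equivalent to the claim.
\end{proof}

\subsection{Proof of Corollary \ref{cor:test}}

\begin{proof}
Let $V_n=\sqrt n\,\Omega_n^{-1/2}D_n$, which is $O_P(1)$ by Theorem \ref{thm:main}, and let $G_n=\Omega_n^{-1/2}\hat\Omega_n\Omega_n^{-1/2}=I_p+o_P(1)$. With probability tending to one, the test statistic equals $\|G_n^{-1/2}V_n\|^2$. Since $G_n^{-1/2}V_n=V_n+o_P(1)$, the preceding proof applies to this vector with a different $R_n$. The result follows from the continuous mapping theorem along the same subsequences.
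\end{proof}

\subsection{Proof of Proposition \ref{prop:mean}}

\begin{proof}
Only the third term of \eqref{eq:identity} needs attention. Here $L$ is non-random and bounded. Let $\Delta_i(t)=r_i(\theta^*+t)-r_i(\theta^*)$ and $\mu_i(t)=\E[\Delta_i(t)]$. Steps 2 and 3 of Supplement \ref{app:lemma}, applied to the $\mu_i$, give $n^{-1}\sum_{i\in M_k}\mu_i(t_k)=o_P(n^{-1/2})$.

Given the partition and the observations outside $M_k$, the vectors $\Delta_i(t_k)-\mu_i(t_k)$ for $i\in M_k$ are independent and mean-zero. When $\|t_k\|\le c/\sqrt n$, the conditional second moment of $n^{-1/2}$ times their sum is at most $(1+\|L\|)^2$ times the left-hand side of \eqref{eq:L2}. Chebyshev's inequality completes the proof.
\end{proof}

\section{Additional technical details}

\subsection{Infinite-dimensional parameters}
\label{app:infinite}

Let $\Theta$ lie in a normed space. Read the Jacobians as Fr\'echet derivatives with operator norms, and read $t_k=O_P(n^{-1/2})$ as asymptotic tightness of $\sqrt n\,t_k$; the two notions agree in finite dimensions. Only Step 3 of Supplement \ref{app:lemma} uses the dimension of $\theta^*$. Applied to the vectors $\dot r_ih\in\mathbb{R}^p$, it gives $\Lambda_kh=o_P(1)$ for each fixed $h$. For any $\delta>0$, tightness provides a finite set $\mathcal H$ such that, for large $n$, $\sqrt n\,t_k$ is within $\delta$ of $\mathcal H$ with probability at least $1-\delta$. On that event,
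$$
\sqrt n\,\|\Lambda_kt_k\|\le\max_{h\in\mathcal H}\|\Lambda_kh\|+\delta\|\Lambda_k\|.
$$
Since $\|\Lambda_k\|=O_P(1)$, we obtain $\Lambda_kt_k=o_P(n^{-1/2})$, which is what Step 2 requires.

\subsection{Non-degeneracy in the i.i.d.\ case}
\label{app:nondeg}

In the i.i.d.\ case, the matrices $\Gamma_i=\Var[\psi_i\mid\Xt{1}_i]$ are independent and identically distributed. Let $G=\E[\Gamma_1/(1+\|\Gamma_1\|)]$. If $v^\top Gv=0$ for some $v\ne0$, then $v^\top\Gamma_iv=0$ almost surely, and every $\Omega_n$ is almost surely singular. Otherwise, $G$ is positive definite and
$$
\Omega_n\succeq\frac1n\sum_{i=1}^n\frac{\Gamma_i}{1+\|\Gamma_i\|}\overset{p}{\to}G,
$$
so that $\Omega_n^{-1}=O_P(1)$.

\subsection{The need for regularity conditions}

By bounded convergence, the conclusion of Theorem \ref{thm:main} implies that $\sqrt n\,\Omega_n^{-1/2}D_n$ converges to $N_p(0,I_p)$ unconditionally. Each example below violates one hypothesis of the theorem, and this unconditional convergence fails. We take folds of equal size throughout.

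\begin{exmp}[Pointwise differentiability is not enough]
\label{ex:smooth}
Let $P(J=j)=2^{-j}$ for $j\ge1$, and let $\sigma$ be an independent uniform sign. For $\theta\in[1/3,2/3]$, let
$$
Y\mid J,\sigma\sim\text{Bernoulli}\left(\theta+\tfrac{\sigma}{4}\one\{2^{-J}\le|\theta-\tfrac12|\}\right),\qquad X=8J+2\sigma+Y.
$$
Take $\theta^*=1/2$ and $W$ uniform on $\{-1,0,1\}$. At each support point, the mass function of $X$ is affine in $\theta$ near $\theta^*$, with non-zero slope. Since $\E_\theta[Y]=\theta$, the out-of-fold mean of the $Y_i$, truncated to $[1/3,2/3]$, satisfies Condition \ref{c:linear} with influence function $Y-\theta$.

The value of $\Xt{1}_i$ determines $J_i$, $\sigma_i$ and $Y_i+W_i$. Let $e_i=\one\{Y_i+W_i\in\{0,1\}\}$, which is independent of $X_i$ and has mean $2/3$. If $e_i=0$, then $Y_i$ is revealed. If $e_i=1$, then $Y_i$ retains its distribution given $(J_i,\sigma_i)$. Hence
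$$
m_i(\theta^*+t)-m_i(\theta^*)=e_i\left(t+\tfrac{\sigma_i}{4}\one\{2^{-J_i}\le|t|\}\right),\qquad \dot m_i=e_i,\qquad\dot b_i=e_i-1.
$$
Choose $g_i=\sigma_i$. Then $A=L=0$, $B=-1/3$, $\psi_i=\sigma_ie_i(2Y_i-1)$ is bounded, and $\Omega_n\overset{p}{\to}2/3$. By \eqref{eq:identity},
$$
D_n=\frac1n\sum_{i=1}^n\psi_i-\frac2n\sum_{k=1}^K\sum_{i\in M_k}e_i\left(\sigma_it_k+\tfrac14\one\{2^{-J_i}\le|t_k|\}\right).
$$
For $|t|\le1/6$, we have $|t|\le P(2^{-J}\le|t|)\le2|t|$. Given $t_k$ and the partition, the summands in the $k$th inner sum are thus independent, with means in $[|t_k|/6,|t_k|/3]$ and second moments at most $|t_k|$. As $\E[t_k^2]=O(1/n)$, it follows that $\sqrt nD_n$ is bounded in $L^2$. Its mean is at most $-\sqrt n\,\E|t_1|/3$, which stays away from zero by the central limit theorem. Therefore $\sqrt nD_n$ cannot have a centred Gaussian limit.
\end{exmp}

\begin{exmp}[A selected test function]
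\label{ex:select}
In Example \ref{ex:gauss}, let $\theta^*=0$, and let $g$ be the indicator of the set $\{\Xt{1}_1,\dots,\Xt{1}_n\}$. Then $g_i=1$ for every $i$, whereas $g$ integrates to zero, so $L=0$ and Condition \ref{c:select} fails. We have $\psi_i=\Xt{2}_i$, $\Omega_n=2$ and $D_n=-n^{-1}\sum_iW_i$. The standardized statistic is exactly $N(0,1/2)$.
\end{exmp}

\begin{exmp}[A degenerating variance]
\label{ex:degenerate}
In Example \ref{ex:gauss}, let $\theta^*=0$ and $g(s)=1+s/n$, and add $n^{-2/3}$ to each estimator. Condition \ref{c:linear} still holds, $L=1$, $\psi_i=\Xt{1}_i\Xt{2}_i/n$, and $n^2\Omega_n\overset{p}{\to}4$. By \eqref{eq:identity}, $D_n=-2n^{-2/3}+O_P(n^{-3/2})$. The standardized statistic tends to $-\infty$ in probability.
\end{exmp}

\end{document}
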